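# Collaborative Learning of Personalized Models by Breaking Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networked agents that each hold fewer training examples than their model has parameters, so that many models minimize an agent's own loss. We ask how much they can learn if each one keeps such a minimizer and uses the network only to choose among them. For linear regression with noisy labels and Gaussian features in high dimension, we answer this on arbitrary weighted graphs, with as little as one example per agent. Stop a random walk so that it sees, on average, as many examples as there are parameters. Fitting the noise is harmless if and only if two independent such walks share a vanishing fraction of their examples. In that case tie-breaking, which has no hyperparameter, is asymptotically within a factor four of optimally tuned collaborative learning. The condition holds on expanders and on tori of dimension at least two. It fails on every weighted path, and on a cycle the test error tends to exactly twice the Bayes error.

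## 1 Introduction

Personal devices rarely hold enough data to train a good model alone. Vanhaesebrouck, Bellet and Tommasi (2017) proposed two remedies based on a similarity graph. *Model propagation* smooths the *solitary* models, which minimize the local losses. *Collaborative learning* minimizes a weighted sum of the local losses and the disagreement between neighbors. In both, an agent gives up some fit to its own data in order to resemble its neighbors.

When data are scarce, however, the solitary model is far from unique. An agent with $m$ examples and $p>m$ parameters has an affine space of them. This suggests a minimal form of collaboration: every agent keeps an exact minimizer of its own loss, and the graph only breaks the ties. Nobody gives up any fit, and there is nothing to tune. On the other hand, every agent fits its label noise exactly and passes it to its neighbors. *How much of the benefit of collaborative learning comes from tie-breaking alone, and on which networks?*

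We make three contributions, all for least squares with Gaussian features. First, we express the risk of tie-breaking through a stopped random walk. This gives a necessary and sufficient condition for the risk to vanish. Second, we show that when the noise is harmless, tuning the trade-off of collaborative learning gains at most a factor four, up to a vanishing term. Third, we decide the condition on broad classes of networks with unbalanced data. It holds when the random walk spreads faster than in the plane, and it fails when effective resistance is a doubling metric. On tori of dimension one, two and three we find the exact asymptotic risk.

Section 2 gives the setting and earlier work. Section 3 defines tie-breaking and states the general results. Section 4 classifies networks, Section 5 treats tori, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

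### 2.1 Notations and Problem Setting

There are $n$ agents on a connected graph with symmetric nonnegative weights $W_{ij}$ and $W_{ii}=0$. Let $D$ be diagonal with $D_{ii}=\sum_jW_{ij}$, and put $P=D^{-1}W$ and $L=D-W$. The effective resistance $\varrho(i,j)=(e_i-e_j)^\top L^+(e_i-e_j)$ is a metric on the agents.

Agent $i$ has a target $\theta_i^\circ\in\mathbb R^p$. It observes $X_i\in\mathbb R^{m_i\times p}$ and $y_i=X_i\theta_i^\circ+\varepsilon_i$. The entries of the $X_i$ are $\mathcal N(0,1)$, those of the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$, and all are independent. The local loss is $\mathcal L_i(\theta)=\|y_i-X_i\theta\|^2$. We assume throughout that
$$1\le m_i\le p/2,\qquad N:=\sum_i m_i\ge 2p .$$
The *risk* of a model $\theta_i$ is $\mathbb E\|\theta_i-\theta_i^\circ\|^2$. Its test error is its risk plus the Bayes error $\sigma^2$. We stack models as the rows of $\Theta\in\mathbb R^{n\times p}$, and write
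$$B^2=\sigma^2+\max_{i,j}\|\theta_i^\circ-\theta_j^\circ\|^2,\qquad \ell=\log(np\,W_{\max}/W_{\min}),$$
where $W_{\max}$ and $W_{\min}$ are the extreme positive weights.

Limits refer to a sequence of problems with $p\to\infty$, $\sigma>0$ fixed, $B$ bounded and $\ell=p^{o(1)}$. The number of agents may thus grow faster than any power of $p$. A *network* is a weighted graph together with the sample sizes.

### 2.2 Related Work

Graph-regularized multi-task learning goes back to Evgeniou et al. (2005). The closest precise analysis is that of Schnoor et al. (2026). They treat least squares with a fixed number of agents, each holding a number of examples proportional to $p$. Ilbert et al. (2024) also keep the number of tasks bounded. Tyagi (2025) allows one measurement per node and proves upper bounds at a finite trade-off, which are informative when the graph has a large spectral gap. The phenomena below arise at an infinite trade-off, with many agents and often a vanishing gap.

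Harmless interpolation of noise is known as benign overfitting (Bartlett et al., 2020). Fixed-point formulas for the risk are known for identically distributed examples (Hastie et al., 2022; Cheng and Montanari, 2024). Here each example involves the parameters of one agent only, so those results do not apply. On tori our formula agrees with the non-rigorous spectral prediction used by Mallinar et al. (2022). Nadler et al. (2009) showed that scalar Laplacian interpolants form spikes from dimension two onwards, and Haas et al. (2023) showed that spikes can absorb noise. To our knowledge, no earlier work characterizes the networks on which interpolation is benign. Our main external tool is the intrinsic freeness theory of Bandeira et al. (2023).

## 3 Collaborative Tie-Breaking

### 3.1 Problem Formulation

For $\mu>0$, collaborative learning returns the minimizer $\Theta^\mu$ of
$$\mathcal Q_{CL}(\Theta)=\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\mu\sum_iD_{ii}\mathcal L_i(\theta_i).$$
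We define *tie-breaking* as the problem
$$\min_\Theta\ \sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2\quad\text{subject to}\quad\theta_i\in\arg\min\mathcal L_i\ \text{ for all }i.\tag{1}$$

**Proposition 1 (Limit of collaborative learning).** *Almost surely, (1) has a unique solution $\Theta^\infty$, and $\Theta^\mu\to\Theta^\infty$ as $\mu\to\infty$.*

The proof is in Appendix A. Let $R_i^\mu$ and $R_i$ be the risks of agent $i$ under $\Theta^\mu$ and $\Theta^\infty$. For comparison, the solitary model of minimum norm has risk at least $(1-m_i/p)\|\theta_i^\circ\|^2$, so it learns almost nothing when $m_i\ll p$.

We call a sequence of networks *benign* if $\max_iR_i\to0$ when all targets are equal. This definition isolates the effect of the label noise.

### 3.2 Calibrated Random Walk

Given $\gamma\in(0,\infty)^n$, consider a walk that, on each visit to agent $j$, stops with probability $\gamma_j/(D_{jj}+\gamma_j)$ and otherwise moves according to $P$. For the walk started at $i$, let $K_{ij}$ be the probability that it stops at $j$. Let $q_{ij}$ be the probability that it ever visits $j$, so that $q_{ii}=1$.

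**Proposition 2 (Calibration).** *There is exactly one $\gamma\in(0,\infty)^n$ such that $\sum_jm_jq_{ij}=p$ for every $i$.*

The proof is in Appendix A. For this $\gamma$, the agents visited by the walk hold $p$ examples on average, wherever it starts. Define
$$T_{ij}=\frac{m_jq_{ij}^2}{p},\qquad\omega_i=\sum_jT_{ij},\qquad\omega=\max_i\omega_i .$$
The *overlap* $\omega_i$ is the expected number of examples seen by both of two independent walks from $i$, divided by $p$. We also define
$$b_i=\Big\|\sum_jK_{ij}\theta_j^\circ-\theta_i^\circ\Big\|^2,\qquad\tau=\max_i\big((I-T)^{-1}\mathbf 1\big)_i .$$
Since $q_{ij}<1$ for $j\ne i$, we have $\omega<1$. The Neumann series gives $1+\omega\le\tau\le1/(1-\omega)$.

**Theorem 1 (Risk of tie-breaking).**

*(a) If $\tau$ stays bounded, then $\max_i|R_i-r_i|\to0$, where $r$ solves*
$$r_i=b_i+\sum_jT_{ij}(\sigma^2+r_j).\tag{2}$$

*(b) If all targets are equal then, with no assumption on $\tau$,*
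$$\frac{\sigma^2}{\sigma^2+\max_iR_i}=\frac1\tau+o(1).$$

*(c) We have $\max_iR_i\to0$ if and only if $\omega\to0$ and $\max_ib_i\to0$. In particular, a sequence of networks is benign if and only if $\omega\to0$.*

*Sketch of proof.* We rescale the optimality system of (1) by the Green matrix of the calibrated walk. Its free-probability model then factorizes, which gives a spectral gap although (1) has no regularization. Gaussian integration by parts yields (2). When $\tau$ is large, we compare with a regularized problem that carries less noise. See Appendices B and C. ∎

The matrix $K$ is the model propagation operator with confidences proportional to $\gamma_j/D_{jj}$, and $T_{ij}=K_{ij}^2\,p/m_j$. Thus (2) is the risk that model propagation would have if the agents held independent unbiased estimates of their targets, of variance $(p/m_j)(\sigma^2+r_j)$. Tie-breaking selects these confidences by itself, and on benign networks it selects them well.

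**Theorem 2 (Tie-breaking suffices).** *On any benign sequence of networks, and for any targets,*
$$\max_iR_i\le4\inf_{\mu>0}\max_iR_i^\mu+o(1).$$

The proof is in Appendix C. On a benign network, tie-breaking is therefore consistent whenever collaborative learning is consistent for some $\mu$. For regular graphs with $N/p\to\infty$ the hypothesis is also necessary, because a small $\mu$ then has vanishing risk for equal targets (Lemmas 1(v) and 2).

## 4 Benign Networks

The calibration is implicit, so we now give conditions that can be checked on the graph itself. Both results are proved in Appendix D.

### 4.1 Transient Networks

Let $m_-=\min_im_i$, $m_+=\max_im_i$ and $k=p/m_-$.

**Theorem 3 (Sufficient condition).** *Let $\beta>1$ with $\beta\neq2$. Suppose that $(P^t)_{ij}\le A\big((t+1)^{-\beta}+1/n\big)$ for all $i,j$ and $t\ge0$, and that $n\ge4Ak$. Then, with $C$ depending only on $A$ and $\beta$,*
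$$\omega\le C\,\frac{m_+}{m_-}\Big(k^{-\min(\beta-1,1)}+\frac kn\Big),\qquad\max_i\sqrt{b_i}\le Ck\max_j\Big\|\theta_j^\circ-\sum_lP_{jl}\theta_l^\circ\Big\|.$$

The hypothesis on $P$ holds for complete graphs, bounded-degree expanders and tori of dimension at least three. With bounded sample sizes, these networks are benign as soon as $n/p\to\infty$, however the examples are allocated.

### 4.2 Strongly Recurrent Networks

A metric is *$C_0$-doubling* if every ball is covered by $C_0$ balls of half its radius.

**Theorem 4 (Obstruction).**

*(a) If $\varrho$ is $C_0$-doubling, then $\omega\ge c$ for some $c>0$ depending only on $C_0$.*

*(b) On a path with arbitrary weights and sample sizes, $\frac1N\sum_im_i\omega_i\ge\frac12$. Consequently $\liminf\max_iR_i\ge\sigma^2/2$.*

Part (a) covers every graph whose resistance is comparable to a power of a doubling metric. Examples are Sierpiński gasket graphs, and rings in which each agent is linked to a fixed number of nearest neighbors. Part (b) shows that neither reweighting a chain nor reallocating its data makes it benign.

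## 5 Exact Risk on Tori

Let $h(t)$ be the return probability of the continuous-time walk on $\mathbb Z$ with rate one per edge. Put $g_3=\int_0^\infty h(t)^3dt\approx0.2527$.

**Theorem 5 (Tori).** *Consider the $d$-dimensional discrete torus with equal sides, unit weights and $n\ge p^2$ agents. Suppose that each agent holds a fixed number $m$ of examples and that the targets are equal. Then*
$$\frac{R_i}{\sigma^2}\sim\begin{cases}1&d=1,\\[2pt]1/\log p&d=2,\\[2pt]\big(8\pi g_3^{3/2}\big)^{-1}\sqrt{m/p}&d=3.\end{cases}$$

The proof is in Appendix E. On the cycle the test error tends to $2\sigma^2$, the factor familiar from the nearest-neighbor rule. The plane is the borderline case: it is recurrent, yet benign at a logarithmic rate.

## 6 Conclusion

Whether agents can afford to keep exact minimizers of their own losses is decided by the overlap of two calibrated random walks. When the overlap vanishes, tie-breaking achieves the worst-agent risk of tuned collaborative learning up to a factor four and a vanishing term.

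Our proofs use the squared loss and isotropic Gaussian features, and we have not optimized the finite-sample error bound. It remains open whether the same criterion governs classification with the hinge loss.

## Appendix A. Proofs of Propositions 1 and 2

Let $X=\operatorname{diag}(X_1,\dots,X_n)\in\mathbb R^{N\times np}$, and let $\bar X\in\mathbb R^{N\times p}$ be the vertical stack of the $X_i$. Write $j(s)$ for the owner of example $s$. For $\lambda\in[0,\infty)^n$, put $\Lambda=\operatorname{diag}(\lambda_{j(s)})$ and consider
$$H\begin{pmatrix}\Theta\\\nu\end{pmatrix}=\begin{pmatrix}0\\y\end{pmatrix},\qquad H=\begin{pmatrix}L\otimes I_p&X^\top\\X&-\Lambda\end{pmatrix},\tag{3}$$
where $\Theta$ is read as a vector. This is the optimality system of $\mathcal Q_{CL}$ when $\lambda_j=1/(\mu D_{jj})$, and that of (1) when $\lambda=0$. If $H(u,\nu)=(f,f')$, then
$$u^\top(L\otimes I)u+\nu^\top\Lambda\nu=u^\top f-\nu^\top f'.\tag{4}$$

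**Proof of Proposition 1.** Almost surely $X$ has full row rank and $\bar X$ has full column rank. Suppose $H(u,\nu)=0$. By (4), all blocks of $u$ are equal and $\Lambda\nu=0$. Hence $X^\top\nu=0$ and $\bar Xu_1=0$, so $(u,\nu)=0$. Thus $H$ is invertible for every $\lambda\ge0$, and its inverse is continuous in $\lambda$. ∎

For $\gamma\in(0,\infty)^n$ put $\Gamma=\operatorname{diag}(\gamma)$, $G=(L+\Gamma)^{-1}$ and $g_j=G_{jj}$. The stopped walk has transition matrix $\tilde P=(D+\Gamma)^{-1}W$. Its matrix of expected visits is $\mathcal G=(I-\tilde P)^{-1}=G(D+\Gamma)$. Therefore $G$ has positive entries, $K=G\Gamma$ is stochastic, $I-K=GL$, and $q_{ij}=G_{ij}/g_j$.

We extend the calibration to every $\lambda\ge0$ by the equations
$$\delta_j:=\frac{\gamma_j}{m_j}=\frac1{\lambda_j+pg_j}.\tag{5}$$
We set $T_{ij}=pK_{ij}^2/m_j=pm_j\delta_j^2G_{ij}^2$, and define $b$, $\tau$ and $r$ from $K$ and $T$ as in Section 3.2. Note that $p\delta_jg_j\le1$.

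**Lemma 1.**

*(i) Equation (5) has a unique positive solution $\gamma(\lambda)$, which is continuous in $\lambda$.*

*(ii) $T\le K$ entrywise, and the spectral radius satisfies $\rho(T)\le1-1/\tau<1$.*

*(iii) $0\le g_j-G_{ij}\le\varrho(i,j)$. Hence any two entries of $G$ differ by at most $2\max\varrho$.*

*(iv) $\gamma(\lambda)\le\gamma(0)$ entrywise.*

*(v) $\tau(\lambda+t\mathbf 1)\to(1-p/N)^{-1}\le2$ as $t\to\infty$.*

*Proof.* (i) We use a convex scaling argument in the manner of Barthe (1998). With $\gamma_j=e^{u_j}$, (5) says that $u$ is a critical point of
$$p\log\det(L+\Gamma)+\sum_j\lambda_je^{u_j}-\sum_jm_ju_j .$$
We have $\det(L+\Gamma)=\sum_{S\ne\emptyset}a_S\exp(\sum_{j\in S}u_j)$, where $a_S>0$ is the principal minor of $L$ on the complement of $S$. The indicators of nonempty sets affinely span $\mathbb R^n$, so the Hessian is positive definite.

The function is coercive because $p\max_{S\neq\emptyset}\sum_{j\in S}u_j>\sum_jm_ju_j$ for $u\ne0$. If some $u_j>0$, this follows from $m_j<p$ with $S=\{j:u_j>0\}$. Otherwise it follows from $N>p$ with $S$ a single largest coordinate. Continuity follows from the implicit function theorem.

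(ii) We have $T_{ij}=K_{ij}\,p\delta_jg_j\,q_{ij}\le K_{ij}$. The vector $Ge_i$ is not constant, because $(L+\Gamma)\mathbf 1$ has no zero entry. Thus $(GLG)_{ii}>0$, and
$$(Tg)_i\le(G\Gamma G)_{ii}=g_i-(GLG)_{ii}<g_i .$$
So $\rho(T)<1$. The positive vector $f=(I-T)^{-1}\mathbf 1$ satisfies $Tf=f-\mathbf 1\le(1-1/\tau)f$, which gives the stated bound.

(iii) The vector $v=Ge_j$ satisfies $Lv=\sum_lK_{jl}(e_j-e_l)$. So $v_j-v_i$ is an average over $l$ of the numbers
$$(e_j-e_i)^\top L^+(e_j-e_l)=\tfrac12\big(\varrho(i,j)+\varrho(j,l)-\varrho(i,l)\big)\in[0,\varrho(i,j)].\tag{6}$$
Since $G$ is symmetric, also $|g_i-g_j|\le\varrho(i,j)$.

(iv) Write $\gamma=\gamma(0)$ and $\gamma'=\gamma(\lambda)$. Suppose that $c=\max_l\gamma_l'/\gamma_l$ exceeds $1$ and is attained at $j$. Since $L+\Gamma'\preceq c(L/c+\Gamma)$,
$$\gamma_j'g_j'\ge\gamma_j\big((L/c+\Gamma)^{-1}\big)_{jj}\ge\gamma_j\big(g_j+(1-1/c)(GLG)_{jj}\big)>m_j/p .$$
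The middle step uses $(A^{-1})_{jj}\ge2v_j-v^\top Av$ with $v=Ge_j$. This contradicts (5).

(v) Here $\gamma_j\le m_j/t\to0$. Since $K$ is stochastic, the largest entry of $G$ diverges. By (iii), the ratio of any two entries of $G$ tends to one, and so does $\delta_j/\delta_l$. Hence $K_{ij}\to m_j/N$, and the row sums of $T$ tend to $p/N$. ∎

**Proof of Proposition 2.** The calibration condition reads $G\,(m_j/(pg_j))_j=\mathbf 1$. Since $G\gamma=\mathbf 1$, it is equivalent to (5) with $\lambda=0$, and Lemma 1(i) applies. In this case $K_{ij}=m_jq_{ij}/p$, so the two definitions of $T$ agree. ∎

## Appendix B. A Finite-Sample Risk Estimate

Call $\lambda\ge0$ *admissible* if $\max_j\lambda_j\le e^\ell\min_j\lambda_j$. Both $\lambda=0$ and $\lambda_j=1/(\mu D_{jj})$ are admissible, and they remain so after adding $t\mathbf 1$ with $t\ge0$. Let $R_i(\lambda)$ be the risk of the solution of (3), and let $\bar r=\max_ir_i$. In this appendix, $C$ denotes universal constants.

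**Lemma 2.** *There is a universal $C_*$ such that, if $\lambda$ is admissible and $\eta:=C_*(\tau\ell)^{16}/\sqrt p\le1$, then for every $i$,*
$$|R_i(\lambda)-r_i|\le\eta B\sqrt{\bar r}+\eta^2B^2 .$$

The proof uses two known results.

**Fact 1** (Bandeira et al., 2023, Theorems 2.1 and 2.8 of the arXiv version). Let $M=A_0+\sum_\alpha x_\alpha A_\alpha$, with symmetric coefficients of size $n_0\ge2$ and independent standard Gaussians $x_\alpha$. Let $M_{\rm free}=A_0\otimes1+\sum_\alpha A_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family with trace $\varphi$. Suppose that $\|\sum_\alpha A_\alpha^2\|\le1$ and that the covariance matrix of the entries of $M$ has norm at most $v^2$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $M$ is within $C\big(v^{1/2}(\log n_0)^{3/4}+vt\big)$ of the spectrum of $M_{\rm free}$. Moreover, for $\operatorname{Im}z>0$,
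$$\big\|\mathbb E(z-M)^{-1}-(\mathrm{id}\otimes\varphi)(z-M_{\rm free})^{-1}\big\|\le v^2(\operatorname{Im}z)^{-5}.$$

**Fact 2** (second-order Stein identity; see Bellec and Zhang, 2021). For a vector field $\phi$ in the Gaussian Sobolev space $W^{1,2}$, the variable $\operatorname{div}\phi=\sum_\alpha(x_\alpha\phi_\alpha-\partial_\alpha\phi_\alpha)$ is centered, and
$$\mathbb E(\operatorname{div}\phi)^2=\mathbb E\|\phi\|^2+\mathbb E\sum_{\alpha,\alpha'}\partial_\alpha\phi_{\alpha'}\,\partial_{\alpha'}\phi_\alpha .$$
We call the last sum the *cross term*.

**Proof of Lemma 2.** By translation and scaling, assume $B=1$ and $\|\theta_j^\circ\|\le1$. Multiplying $W$ by a constant and dividing $\lambda$ by it changes none of $\Theta$, $K$ and $T$. So assume also that $\max(\lambda_{\max},1/W_{\max})=1$. Write
$$Z=H^{-1}=\begin{pmatrix}U&F\\F^\top&-Q\end{pmatrix}.$$

*Step 1: crude bounds.* We have $\max\varrho\le n/W_{\min}\le e^\ell$. Lemma 1(iii) gives
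$$1=\sum_jG_{ij}\gamma_j\ge\frac{(g_{\max}-2e^\ell)N}{1+pg_{\max}},$$
so $g_{\max}\le4e^\ell+1$. If $\lambda_{\max}=1$, then $\delta_j\le e^\ell$. If $W_{\max}=1$, then $\gamma_j/(D_{jj}+\gamma_j)\le K_{jj}\le1/2$, so $\delta_j\le n$. Thus all $G_{ij}$ and $\delta_j^{\pm1}$ are at most $e^{C\ell}$.

Let $\chi=1+\|X\|+\|X^+\|+\|\bar X^+\|$. Take a unit vector $(u,\nu)$ with $\epsilon=\|H(u,\nu)\|\le1$. By (4), $\|u_j-u_1\|^2\le e^\ell\epsilon$ and $\|\Lambda\nu\|^2\le\epsilon$. The second block row of $H$ then gives $\|\bar Xu_1\|\le e^{C\ell}\chi\sqrt\epsilon$.

If $\lambda_{\max}=1$, then (4) also gives $\|\nu\|^2\le e^\ell\epsilon$. If $W_{\max}=1$, the first block row gives $\|X^\top\nu\|\le\epsilon+\sqrt{2n\epsilon}$. In both cases $1\le e^{C\ell}\chi^2\sqrt\epsilon$, so $\|Z\|\le e^{C\ell}\chi^4$.

The variables $\|X^+\|_F^2$ and $\|\bar X^+\|_F^2$ are sums of at most $N$ inverse chi-squared variables, each with at least $p/2$ degrees of freedom. Since $\eta\le1$ makes $p$ large, the moments of $\|Z\|$ up to order $100$ are at most $e^{C\ell}$.

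*Step 2: a spectral gap.* Let $S=\operatorname{diag}\big(G^{1/2}\otimes I_p,\operatorname{diag}(\delta_{j(s)}^{1/2})\big)$ and $M=SHS$, of size $n_0=np+N$. Index the Gaussian entries by $\alpha=(s,a)$, where $a\le p$ is a coordinate. Then $M=A_0+\sum_\alpha x_\alpha A_\alpha$ with
$$A_\alpha=u_\alpha w_\alpha^\top+w_\alpha u_\alpha^\top,\qquad u_\alpha=(G^{1/2}e_{j(s)}\otimes e_a,\,0),\qquad w_\alpha=(0,\,\delta_{j(s)}^{1/2}e_s).$$
The $A_\alpha$ are orthogonal for the Frobenius inner product, and $\|A_\alpha\|_F^2=2g_{j(s)}\delta_{j(s)}\le2/p$. So we may take $v^2=2/p$.

Put $\Phi(E)=\sum_\alpha A_\alpha EA_\alpha$ and $J=\operatorname{diag}(I_{np},-I_N)$. For $E$ block diagonal with these two blocks,
$$\Phi(E)=\sum_\alpha(w_\alpha^\top Ew_\alpha)u_\alpha u_\alpha^\top+(u_\alpha^\top Eu_\alpha)w_\alpha w_\alpha^\top .$$
By (5), this gives
$$\Phi(I)=\operatorname{diag}\big(G^{1/2}\Gamma G^{1/2}\otimes I_p,\ \operatorname{diag}(p\delta_{j(s)}g_{j(s)})\big)\preceq I,\qquad A_0=J+\Phi(J).$$

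On block diagonal matrices, $\Phi$ is self-adjoint for the Frobenius inner product and exchanges the two blocks. On the second block, the range of $\Phi^2$ consists of diagonal matrices that are constant on each agent's examples. It acts on these as $\operatorname{diag}(\delta)\,T\operatorname{diag}(\delta)^{-1}$. Hence $\Phi$ has norm $\rho(T)^{1/2}$ on block diagonal matrices. Since $\Phi$ also preserves the semidefinite order, Lemma 1(ii) gives
$$\|\Phi^t(I)\|\le\min\big(1,\sqrt{n_0}\,e^{-t/(2\tau)}\big),\qquad\sum_{t\ge0}\|\Phi^t(I)\|^{1/2}\le C\tau\ell=:\sqrt\kappa .$$

As in Lehner (1999), realize $s_\alpha=l_\alpha+l_\alpha^*$ on the full Fock space. Here $l_\alpha^*l_{\alpha'}=\mathbf 1_{\alpha=\alpha'}$, the vacuum $\Omega$ satisfies $l_\alpha^*\Omega=0$, and $\varphi=\langle\Omega,\cdot\,\Omega\rangle$. Let $Y=\sum_\alpha A_\alpha\otimes l_\alpha$, so that $Y^*(E\otimes1)Y=\Phi(E)\otimes1$. Then
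$$M_{\rm free}=J+Y^*JY+Y+Y^*=(1+JY)^*J(1+JY).$$
We have $\|(JY)^t\|^2=\|\Phi^t(I)\|$, so the Neumann series inverts $1+JY$. Also $(1+JY)^*$ fixes every vector $w\otimes\Omega$. Therefore
$$\|M_{\rm free}^{-1}\|\le\kappa,\qquad(\mathrm{id}\otimes\varphi)(M_{\rm free}^{-1})=J .$$
Let $C_1\ge1$ be a universal constant, to be fixed in Step 4. If $C_*$ is large enough, Fact 1 gives $\|M^{-1}\|\le2\kappa$ with probability at least $1-e^{-C_1\ell}$.

*Step 3: the diagonal blocks of $Z$.* Let $\epsilon=p^{-1/10}$, and define
$$f(x)=\frac{x}{\max(x^2,(2\kappa)^{-2})},\qquad\tilde f(x)=\frac1x\Big(1-\prod_{l=1}^3\frac{l^2\epsilon^2}{x^2+l^2\epsilon^2}\Big).$$
By partial fractions, $\tilde f$ is a universal linear combination of the functions $\operatorname{Re}(\mathrm il\epsilon-x)^{-1}$ for $l=1,2,3$. Moreover $|\tilde f|\le C/\epsilon$, $|f|\le2\kappa$ and $|\tilde f(x)-1/x|\le36\epsilon^6|x|^{-7}$. For a unit vector $w$, Fact 1 and Step 2 thus give
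$$|\mathbb E\,w^\top f(M)w-w^\top Jw|\le C\Big(\kappa^7\epsilon^6+\frac1{p\epsilon^5}+\frac{\kappa+1/\epsilon}p\Big)\le\frac{C\kappa^7}{\sqrt p}.$$

The function $f$ is $4\kappa^2$-Lipschitz on $\mathbb R$, hence also on symmetric matrices in Frobenius norm. So $w^\top f(M)w$ is a $C\kappa^2/\sqrt p$-Lipschitz function of the Gaussian entries. Apply Gaussian concentration to the $n_0$ distinct vectors $u_\alpha/\|u_\alpha\|$ and $w_\alpha/\|w_\alpha\|$, and recall that $Z=SM^{-1}S$.

With $\xi=C\kappa^7/\sqrt p$, we obtain an event $\mathcal E$ of probability at least $1-2e^{-C_1\ell}$ on which $\|M^{-1}\|\le2\kappa$ and, for every agent $j$,
$$|\operatorname{tr}U_{jj}-pg_j|\le\xi pg_j,\qquad|\operatorname{tr}Q_{jj}-\gamma_j|\le\xi\gamma_j,\qquad\|F_{jj}\|\le2\kappa\sqrt{g_j\delta_j}\le\xi .\tag{7}$$

*Step 4: integration by parts.* Put $\Delta=\Theta-\Theta^\circ$ and $z_j=\nu_j/\delta_j$. For the rest of the proof write $R_j=R_j(\lambda)$, and set
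$$a_j^2=\mathbb E\|z_j\|^2/m_j,\qquad\Psi^2=1+\max_j(a_j^2+R_j),$$
which are finite by Step 1. System (3) reads
$$(L\Delta)_j+X_j^\top\nu_j=-(L\Theta^\circ)_j,\qquad X_j\Delta_j-\lambda_j\nu_j=\varepsilon_j .$$
Differentiate with the noise held fixed. For $j=j(s)$,
$$\partial_{sa}(\Delta,\nu)=-Z\,(\nu_s\,e_j\otimes e_a,\ \Delta_{ja}e_s).$$
We have $S^{-1}Z=M^{-1}S$, and $\|u_j\|^2\le g_j\,u^\top(G^{-1}\otimes I)u$ for every $u$. So on $\mathcal E$,
$$\frac{\|\partial_{sa}\Delta_j\|^2}{g_j}+\sum_{s'}\frac{(\partial_{sa}\nu_{s'})^2}{\delta_{j(s')}}\le4\kappa^2\big(g_j\nu_s^2+\delta_j\Delta_{ja}^2\big).\tag{8}$$

The pair $(\Delta,\nu)$ is smooth outside an algebraic set of codimension at least two, which almost every line parallel to a coordinate axis avoids. With Step 1, this puts it in $W^{1,2}$. So Fact 2 applies conditionally on the noise.

By Step 1, each remainder and cross term below has fourth moment at most $e^{C\ell}$. Using Cauchy–Schwarz, we fix $C_1$ so that its part outside $\mathcal E$ has $L^2$ norm at most $1/p$. These parts are absorbed in the bounds that follow.

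First, fix an example $s$ of agent $j$. Let $V_s$ be the divergence of the field with components $\Delta_{ja}$ at $(s,a)$, for $a\le p$, and zero elsewhere. The derivative formula and (5) give
$$V_s-\varepsilon_s=z_s+\big[(\operatorname{tr}U_{jj}-pg_j)\delta_jz_s+(F_{jj}^\top\Delta_j)_s\big].$$
By (7), on $\mathcal E$ the brackets of agent $j$ form a vector of norm at most $\xi(\|z_j\|+\|\Delta_j\|)$. By (8), the cross term of $V_s$ is at most $\sum_a\|\partial_{sa}\Delta_j\|^2\le\xi^2(z_s^2+\|\Delta_j\|^2)$ in absolute value. Since $V_s$ is centered given the noise, $\mathbb E(V_s-\varepsilon_s)^2$ equals $\sigma^2+R_j$ plus the expected cross term. Summing over the examples of $j$ gives
$$\big|a_j-\sqrt{\sigma^2+R_j}\big|\le C\xi\Psi .\tag{9}$$

Second, fix $j$ and $a$. Let $\tilde V_{ja}$ be the divergence of the field with components $\nu_s$ at $(s,a)$, for $j(s)=j$, and zero elsewhere. Then $\tilde V_j=X_j^\top\nu_j+F_{jj}\nu_j-(\operatorname{tr}Q_{jj})\Delta_j$. Substitute this in the first equation of the system, add $\gamma_j\Delta_j$ to both sides, and multiply by $G$:
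$$\Delta_i=(K\Theta^\circ-\Theta^\circ)_i-\sum_jG_{ij}\tilde V_j+\sum_jK_{ij}\,\frac{F_{jj}\nu_j+(\gamma_j-\operatorname{tr}Q_{jj})\Delta_j}{\gamma_j}.$$
Since $K$ is stochastic, (7) bounds the $L^2$ norm of the last sum by $C\xi\Psi$. The middle sum is centered. By Fact 2, its second moment is $p\sum_jG_{ij}^2\mathbb E\|\nu_j\|^2=\sum_jT_{ij}a_j^2$ plus the expectation of
$$\sum_a\sum_{s,s'}G_{i,j(s)}G_{i,j(s')}\,\partial_{s'a}\nu_s\,\partial_{sa}\nu_{s'} .$$
Apply the arithmetic–geometric mean inequality with weights $\delta_{j(s)}/\delta_{j(s')}$, and then (8). On $\mathcal E$, this cross term is at most
$$\sum_{s,a}G_{i,j(s)}^2\delta_{j(s)}\sum_{s'}\frac{(\partial_{sa}\nu_{s'})^2}{\delta_{j(s')}}\le\frac{4\kappa^2}p\sum_jT_{ij}\Big(\frac{\|z_j\|^2}{m_j}+\|\Delta_j\|^2\Big)$$
in absolute value. The row sums of $T$ are at most one, so its expectation is at most $C\xi^2\Psi^2$ in absolute value. With (9) and the triangle inequality, we obtain
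$$\Big|\sqrt{R_i}-\Big(b_i+\sum_jT_{ij}(\sigma^2+R_j)\Big)^{1/2}\Big|\le C\xi\Psi=:\vartheta .\tag{10}$$

*Step 5: conclusion.* Let $\bar R=\max_iR_i$. By (10), $R$ solves (2) up to an error of at most $2\vartheta\sqrt{\bar R}+\vartheta^2$ in each coordinate. The matrix $(I-T)^{-1}$ is nonnegative with row sums at most $\tau$, so
$$|R_i-r_i|\le\tau\big(2\vartheta\sqrt{\bar R}+\vartheta^2\big).$$
This gives $\sqrt{\bar R}\le\sqrt{\bar r}+3\tau\vartheta$, and then $|R_i-r_i|\le2\tau\vartheta\sqrt{\bar r}+7\tau^2\vartheta^2$.

Finally $\bar r\le\tau$, so (9) yields $\Psi\le C\sqrt\tau+C\tau\xi\Psi$. For large $C_*$ it follows that $\Psi\le C\sqrt\tau$ and $\tau\vartheta\le C\tau^{3/2}\xi\le\eta/3$. ∎

## Appendix C. Proofs of Theorems 1 and 2

The error $\Theta-\Theta^\circ$ is a function of $X$ plus $F\varepsilon$. Hence $R_i(\lambda)\ge\sigma^2\mathbb E\|F_i(\lambda)\|_F^2$, where $F_i$ is the block row of agent $i$. Equality holds when the targets are equal. The next lemma covers the case where $\tau$ is too large for Lemma 2.

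**Lemma 3.** *Fix $\tau_0\ge3$. Uniformly over admissible $\lambda$ with $\tau(\lambda)\ge\tau_0$, we have $\max_iR_i(\lambda)\ge\sigma^2(\tau_0-1)-o(1)$.*

*Proof.* By (4), $Q(\lambda)\succeq0$. If $H(\lambda+t\mathbf 1)(u,\nu)=(0,f')$, then $H(\lambda)(u,\nu)=(0,f'+t\nu)$. Solving for $\nu$ gives
$$F(\lambda+t\mathbf 1)=F(\lambda)\big(I+tQ(\lambda)\big)^{-1}.$$
So $\|F_i(\lambda+t\mathbf 1)\|_F\le\|F_i(\lambda)\|_F$ for $t\ge0$. By Lemma 1(i) and (v), some $t\ge0$ has $\tau(\lambda+t\mathbf 1)=\tau_0$. Apply Lemma 2 there with equal targets, for which $\bar r=\sigma^2(\tau_0-1)$. ∎

**Proof of Theorem 1.** Part (a) is Lemma 2 with $\lambda=0$.

For (b), fix $\tau_0\ge3$. When $\tau\le\tau_0$, Lemma 2 gives $\max_iR_i=\sigma^2(\tau-1)+o(1)$. When $\tau>\tau_0$, Lemma 3 shows that both $1/\tau$ and $\sigma^2/(\sigma^2+\max_iR_i)$ are at most $1/\tau_0+o(1)$. Since $\tau_0$ is arbitrary, (b) follows.

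For (c), suppose $\max_iR_i\to0$. The risk for equal targets is no larger, so (b) gives $\tau\to1$, and hence $\omega\to0$. Whenever $\omega\to0$, (a) gives $\max_i|R_i-b_i|\to0$. These two facts prove both directions. ∎

**Proof of Theorem 2.** We have just seen that $\max_iR_i=\max_ib_i+o(1)$. Fix $\tau_0\ge3$ with $\sigma^2(\tau_0-1)\ge B^2$ along the whole sequence. Take any $\mu$, and use primes for the quantities at $\lambda_j=1/(\mu D_{jj})$.

If $\tau'\ge\tau_0$, Lemma 3 gives $\max_iR_i^\mu\ge B^2-o(1)\ge\max_ib_i-o(1)$.

Otherwise Lemma 2 gives $\max_iR_i^\mu\ge\max_ib_i'-o(1)$. Now
$$I-K=GL=G(L+\Gamma')G'L=\big(I-G(\Gamma-\Gamma')\big)(I-K').$$
By Lemma 1(iv), $G(\Gamma-\Gamma')$ is nonnegative with row sums at most one. Applying the identity to $\Theta^\circ$ gives $\max_i\sqrt{b_i}\le2\max_i\sqrt{b_i'}$. All error terms are uniform in $\mu$. ∎

## Appendix D. Proofs of Theorems 3 and 4

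**Proof of Theorem 3.** Let $\pi_t(i)=\sum_j(\tilde P^t)_{ij}$, $\zeta=\max_i\sum_t\pi_t(i)$ and $\bar{\mathcal G}=\max_j\mathcal G_{jj}$. Calibration gives $\sum_jq_{ij}\le k$. Since $\sum_t\pi_t(i)=\sum_jq_{ij}\mathcal G_{jj}$, we have $\zeta\le k\bar{\mathcal G}$.

Split the walk at time $\lfloor t/2\rfloor$ and use $\tilde P\le P$ on the second half:
$$(\tilde P^t)_{ij}\le2^\beta A(t+1)^{-\beta}+A\pi_{\lfloor t/2\rfloor}(i)/n .\tag{11}$$
Summing over $t$ gives $\bar{\mathcal G}\le C+2A\zeta/n\le C+\bar{\mathcal G}/2$. Hence $\zeta\le Ck$.

Next, $q_{ij}\le\mathcal G_{ij}=\sum_t(\tilde P^t)_{ij}$. Expand the square and apply (11) to the later of the two times:
$$\sum_jq_{ij}^2\le2\sum_t\min(t+1,\zeta)\max_j(\tilde P^t)_{ij}\le C\big(\zeta^{\max(2-\beta,0)}+\zeta^2/n\big).$$
Multiplying by $m_+/p=m_+/(m_-k)$ bounds $\omega_i$. For the bias, use $(I-K)\Theta^\circ=GD(I-P)\Theta^\circ$ and $\sum_jG_{ij}D_{jj}\le\zeta$. ∎

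**Proof of Theorem 4.** (a) Let $g=\min_jg_j$, attained at $o$. Write $\mathcal B(i,a)$ for closed resistance balls. If $\varrho(i,j)\le g/2$, then $q_{ij}\ge1/2$ by Lemma 1(iii). Since $\gamma_j\le m_j/(pg)$, every $i$ satisfies
$$\sum_{j\in\mathcal B(i,g/2)}\gamma_j\le4\omega/g .\tag{12}$$

We now build a cutoff function by a covering argument from the theory of resistance forms (see Kigami, 2012). For $z\ne o$ let
$$u_z(x)=\frac{(e_x-e_z)^\top L^+(e_o-e_z)}{\varrho(o,z)}.$$
Then $u_z(o)=1$ and $u_z^\top Lu_z=1/\varrho(o,z)$. By (6), $0\le u_z(x)\le\min\big(1,\varrho(x,z)/\varrho(o,z)\big)$.

Choose an integer $t_0$ with $2^{t_0}\ge16C_0^3$, and put $a=2^{t_0}g$. For each $t\ge0$, cover the annulus $\{x:2^ta<\varrho(o,x)\le2^{t+1}a\}$ by at most $C_0^3$ balls of radius $2^{t-2}a$. In each ball that meets the annulus, select a point $z$ of the annulus. Every $x\notin\mathcal B(o,a)$ then has $u_z(x)\le1/2$ for some selected $z$.

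Let $u=\max(0,2\min_zu_z-1)$, or $u=\mathbf 1$ if no point was selected. Then $u(o)=1$, $0\le u\le1$, and $u$ vanishes outside $\mathcal B(o,a)$. Moreover
$$u^\top Lu\le4\sum_zu_z^\top Lu_z\le8C_0^3/a\le1/(2g).$$
The ball $\mathcal B(o,a)$ is covered by $C_0^{t_0+1}$ balls of radius $g/2$. Cauchy–Schwarz and (12) give
$$1=u(o)^2\le g\,u^\top(L+\Gamma)u\le\tfrac12+4C_0^{t_0+1}\omega ,$$
which bounds $\omega$ from below.

(b) Number the agents along the path. By the strong Markov property, $q_{ij}$ is the product of the visiting probabilities between consecutive agents from $i$ to $j$. So there are real numbers $z_i,z_i'$ such that $q_{ij}=e^{-|z_i-z_j|}$ and $q_{ji}=e^{-|z_i'-z_j'|}$ for all $i\le j$.

The function $\psi(z)=2e^{-2|z|}-e^{-|z|}$ is positive definite, because its Fourier transform is
$$\frac8{4+x^2}-\frac2{1+x^2}=\frac{6x^2}{(4+x^2)(1+x^2)}\ge0 .$$
Therefore
$$\sum_{i,j}m_im_j(2q_{ij}^2-q_{ij})=\frac12\sum_{i,j}m_im_j\big(\psi(z_i-z_j)+\psi(z_i'-z_j')\big)\ge0 .$$
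By calibration the left side equals $2p\sum_im_i\omega_i-pN$, which proves the first claim. It follows that $\tau\ge3/2$. Theorem 1(b) gives the risk bound for equal targets, and other targets have no smaller risk. ∎

## Appendix E. Proof of Theorem 5

By symmetry and uniqueness, all $\gamma_j$ equal one number $\gamma$. Let $h_*(t)$ be the return probability on the cycle of length $n^{1/d}$, with rate one per edge. For $l=0,1$ put
$$I_l^*=\int_0^\infty t^le^{-\gamma t}h_*(t)^d\,dt ,$$
and define $I_l$ in the same way with $h$. Then $G_{ii}=I_0^*$ and $(G^2)_{ii}=I_1^*$, so
$$\gamma I_0^*=m/p,\qquad\omega=\gamma I_1^*/I_0^*,\qquad r_i=\sigma^2\omega/(1-\omega).$$
Also $\gamma/(2d+\gamma)\le m/p$, so $\gamma\to0$. From $h(t)\sim(4\pi t)^{-1/2}$ we obtain the following equivalents as $\gamma\to0$.

| $d$ | $I_0$ | $I_1$ | $\gamma I_1/I_0$ |
|---|---|---|---|
| 1 | $1/(2\sqrt\gamma)$ | $1/(4\gamma^{3/2})$ | $1/2$ |
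| 2 | $\log(1/\gamma)/(4\pi)$ | $1/(4\pi\gamma)$ | $1/\log(1/\gamma)$ |
| 3 | $g_3$ | $1/(8\pi\sqrt\gamma)$ | $\sqrt\gamma/(8\pi g_3)$ |

The heat kernel on the cycle is the periodization of the heat kernel on $\mathbb Z$, which decreases with distance. Hence $h\le h_*\le h+n^{-1/d}$. For every $\epsilon>0$ this gives
$$I_l\le I_l^*\le(1+\epsilon)I_l+C_\epsilon/(n\gamma^{l+1}).$$
Since $\gamma I_0^*=m/p\gg1/n$, we get $I_0^*\sim I_0$. Thus $\gamma\sim4m^2/p^2$ for $d=1$, $\gamma\sim4\pi m/(p\log p)$ for $d=2$, and $\gamma\sim m/(pg_3)$ for $d=3$.

In each case $\gamma^2I_1$ is at least of order $p^{-3/2}\gg1/n$, so also $I_1^*\sim I_1$. Hence $\omega$ is equivalent to the last column of the table. Finally $\tau$ is bounded, so Lemma 2 applies with $\eta=p^{-1/2+o(1)}$. Since $r_i$ is at least of order $p^{-1/2}$, it gives $R_i\sim r_i$. ∎
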